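\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ltwo}{\mathbb{L}^2(\xi)}
\newcommand{\Hone}{\mathbb{H}^1}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pt}{\mathcal{P}}
\newcommand{\Bel}{\mathcal{T}}
\newcommand{\fs}{f^\star}
\newcommand{\fb}{\bar f}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\assume}[2]{\begin{center}\fbox{\parbox{0.93\textwidth}{\textbf{(#1)} #2}}\end{center}}

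\begin{document}

\begin{center}
{\bf\LARGE On Bellman equations for continuous-time policy evaluation: arbitrary stepsizes and degenerate diffusions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the projected high-order Bellman equation for a diffusion observed with stepsize $\eta$. Mou and Zhu proved that its approximation factor is bounded when the diffusion is uniformly elliptic and $\eta$ is small in terms of the basis. They conjectured that H\"ormander's condition can replace ellipticity. We prove a bound for every stepsize, under a sector condition and with less smoothness. It contains their theorem, and for Fourier bases its constants depend neither on $\eta$ nor on the size of the basis. We then find the growth exponent of the approximation factor for hypo-elliptic diffusions on the torus. If the drift lies at commutator depth $w\ge2$, the worst-case factor, optimized over all norms, has exact order $\eta^{-(w-2)/(2w-2)}$. The conjectured bound holds in the horizontal Sobolev norm up to depth two, and fails in every norm from depth three on.
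\end{abstract}

\section{Introduction}

Model-free reinforcement learning (RL) fits a value function to observed trajectories without estimating the dynamics. When the system evolves in continuous time and is recorded on a grid, a finer grid ought to help. But it also lengthens the effective horizon of the discrete-time problem, and the classical guarantees for function approximation deteriorate with that horizon. This paper examines when the deterioration actually occurs.

Let the state space be $\R^d$ or the torus $\T^d=(\R/2\pi\mathbb{Z})^d$, and consider a diffusion
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\Lambda(X_t)^{1/2}\,dB_t
\end{equation}
with stationary distribution $\xi$. A reward $r$ and a discount rate $\beta>0$ determine the value function
\[
\fs(x)=\int_0^\infty e^{-\beta t}\,\mathbb{E}[r(X_t)\mid X_0=x]\,dt .
\]
From observations at times $0,\eta,2\eta,\dots$, Mou and Zhu~\cite{MZ24} build a Bellman operator of order $n$. They project it onto an $m$-dimensional space $\K$ and study the resulting fixed point $\fb$. General theory~\cite{TVR97} bounds the error of $\fb$ by $O(\eta^{-1/2})$ times the best error in $\K$, up to discretization. Their main result~\cite[Theorem 2]{MZ24} replaces this factor by a constant:
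\begin{equation}\label{eq:MZ}
\nm{\fb-\fs}_{\Hone}\le c_1\inf_{f\in\K}\nm{f-\fs}_{\Hone}+c_2\big(\bar C_n\eta^n+\bar C_{n+1}\eta^{n+1}\big).
\end{equation}
It assumes uniform ellipticity, a bounded $\nabla\log\xi$, and bounded derivatives of $(b,\Lambda)$ up to order $2n$ and of $r$ up to order $2n+2$. These derivatives determine $\bar C_n$ and $\bar C_{n+1}$. It also requires
\begin{equation}\label{eq:reg}
\nm{\nabla f}\le c_0m^{\omega}\nm{f},\quad \nm{\nabla^2 f}\le c_0m^{2\omega}\nm{f}\quad(f\in\K),\qquad n\eta\lesssim\min\{1,c_0^{-2}m^{-4\omega}\}.
\end{equation}
For a Fourier basis in one dimension, doubling $m$ thus calls for sampling sixteen times as often. For degenerate $\Lambda$, it is conjectured in~\cite[Section 4.2]{MZ24} that a H\"ormander condition is enough. This leads to the following question.
\begin{quote}
For which stepsizes and which diffusions is the approximation factor bounded, and how fast does it grow otherwise?
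\end{quote}
Our answers concern the same fixed point $\fb$.
\begin{itemize}
\item We identify the smallest worst-case approximation factor that any norm can give, and prove an error bound with this factor for every stepsize and subspace (Theorem~\ref{thm:general}).
\item Under a sector condition, which is weaker than the hypotheses of~\eqref{eq:MZ}, we prove a Sobolev bound for every stepsize (Theorem~\ref{thm:sector}). The factor is bounded uniformly in $\eta$ exactly when the $\mathbb{L}^2$-projection onto $\K$ is stable in the Sobolev norm. After one Bellman update, no condition on $\K$ is needed.
\item For diffusions on the torus whose noise fields satisfy H\"ormander's condition, we determine the growth exponent of the factor (Theorem~\ref{thm:hypo}). A drift at commutator depth $2,3,4,5,\dots$ gives exponent $0,\frac14,\frac13,\frac38,\dots$. This disproves the conjecture in general and gives a class of degenerate diffusions for which a version of it holds (Corollary~\ref{cor:conj}).
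\end{itemize}
Section~\ref{sec:setup} sets up the problem, and Sections~\ref{sec:all} and~\ref{sec:hypo} state the results. Section~\ref{sec:proofs} proves them, and Section~\ref{sec:discussion} lists open questions. The examples are verified in the appendix.

\paragraph{Notation.} Functions are real-valued, and $\xi$ is not a point mass. The symbols $\ip{\cdot}{\cdot}$, $\nm{\cdot}$ and all adjoints refer to $\Ltwo$, and $\nm{f}_{\Hone}^2=\nm{f}^2+\nm{\nabla f}^2$. We also write $\xi$ for the stationary density. The space $\K\ne\{0\}$ is finite-dimensional, and $\Pi$ is the $\Ltwo$-orthogonal projection onto it. Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, do not depend on the stepsize or on $\K$.

\subsection{Related work}

\paragraph{Continuous-time policy evaluation:} The closest work is~\cite{MZ24}. Its statistical sequel~\cite{Mou25} keeps uniform ellipticity and the restriction $\eta\lesssim m^{-4\omega}$. The extension to control in~\cite{Mou26} is also uniformly elliptic, with a discretization error of order $\sqrt\eta$. Zhu~\cite{Zhu24} uses ellipticity to obtain a stepsize-independent factor for a different, PDE-based equation. We know of no earlier work on the hypo-elliptic conjecture.

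\paragraph{Projected fixed points and Galerkin methods:} Approximation factors in $\mathbb{L}^2$ are studied in~\cite{TVR97,MPW23}. The norm $\nm{\cdot}_h$ below is the mixed Dirichlet norm of Ollivier~\cite{Oll18}, who showed that temporal difference learning minimizes the error in this norm for reversible chains. Our basic upper bound uses C\'ea's argument~\cite{Cea64}. Improving a Galerkin solution by one iteration is an idea of Sloan~\cite{Slo76}. For parabolic equations, Tantardini and Veeser~\cite{TV16} proved that quasi-optimality is equivalent to Sobolev stability of the $\mathbb{L}^2$-projection. Theorem~\ref{thm:sector}(c) is an analogue for Bellman equations.

\paragraph{Sectorial and hypo-elliptic operators:} The sector condition is standard for non-symmetric Dirichlet forms~\cite{MR92}. The fact that it passes from a generator to its semigroup is due to Arlinski\u{\i}; see~\cite[Theorem 2.7]{AZ10}. This gives the inequality $\kappa_h\le\kappa_0$ below, of which we include a short proof. Theorem~\ref{thm:hypo} quantifies what happens when the generator is not sectorial. Its proof uses the estimates of~\cite{Hor67,RS76} and the privileged coordinates of sub-Riemannian geometry~\cite{Her91,Bel96}.

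\section{Problem setup}\label{sec:setup}

Let $(\Pt_t)$ be the transition semigroup, a strongly continuous contraction semigroup on $\Ltwo$, with generator $\A$. Put $L=\beta-\A$ and $S_t=e^{-\beta t}\Pt_t$, so that $\fs=L^{-1}r$. Theorems~\ref{thm:general} and~\ref{thm:sector} use only this structure and the assumptions listed in them, so they also apply to processes with jumps.

Fix $n\ge2$ and let $h=(n-1)\eta$. With $W_0,\dots,W_{n-1}$ the Lagrange basis polynomials for the nodes $0,\eta,\dots,h$, the Bellman operator of~\cite{MZ24} is
\[
\Bel f=\sum_{i=0}^{n-1}\Big(\int_0^he^{-\beta s}W_i(s)\,ds\Big)\Pt_{i\eta}r+S_hf .
\]
It is a contraction, so the fixed points $f^\circ=\Bel f^\circ$ and $\fb=\Pi\Bel\fb$ exist and are unique. We assume throughout that $r\in\dom\A^n$, and write
\[
\eps_n=\beta^{-1/2}\,\eta^n\,\nm{\A^nr}.
\]
For $h>0$ define $a_h(f,g)=h^{-1}\ip{f-S_hf}{g}$ and $\beta_h=(1-e^{-\beta h})/h\le\beta$. By stationarity,
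\begin{equation}\label{eq:hnorm}
\nm{f}_h^2:=a_h(f,f)=\beta_h\nm{f}^2+\frac{e^{-\beta h}}{2h}\,\mathbb{E}_\xi\big(f(X_h)-f(X_0)\big)^2 .
\end{equation}
To treat the limit $h=0$ we make an assumption on domains.

\assume{Core}{The generator $\A$ has a core $\C$ that is contained in $\dom\A^*$.}

On $\C$ we can then write $L=G-Y$ and $L^*=G+Y$, with $G\ge\beta$ symmetric and $Y$ skew-symmetric. We keep the letter $G$ for the Friedrichs extension. The \emph{energy space} is $\E=\dom G^{1/2}$, with norm $\nm{f}_\E=\nm{G^{1/2}f}$. Extended by $+\infty$ outside $\E$, this norm is lower semicontinuous on $\Ltwo$. Since $\C$ is a core, $\nm{f}_\E^2=\ip{Lf}{f}$ for all $f\in\dom L$.

Set $a_0(f,g)=\ip{Lf}{g}$ and $\nm{\cdot}_0=\nm{\cdot}_\E$. For $h\ge0$ let
\begin{equation}\label{eq:kappa}
\kappa_h=\sup_{f,g\in\C\setminus\{0\}}\frac{a_h(f,g)}{\nm{f}_h\nm{g}_h}\in[1,\infty].
\end{equation}
The \emph{sector condition} is $\kappa_0<\infty$. For $h>0$, density allows the supremum to be taken over $\Ltwo$. The Galerkin projection $R_hu\in\K$ is defined by $a_h(u-R_hu,g)=0$ for all $g\in\K$. When $h=0$ we take $u\in\C$ and $\K\subset\C$. Comparing the two fixed-point equations gives $\fb=R_hf^\circ$.

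The diffusions of~\cite{MZ24} satisfy both conditions.

\begin{proposition}\label{prop:elliptic}
Suppose that $b,\Lambda\in C_b^2$, that $\Lambda$ is uniformly elliptic, and that $\nabla\log\xi$ is bounded. Then \textup{(Core)} holds with $\C=C_c^\infty$, and $Y=y\cdot\nabla$ with $y=b-\frac12(\nabla\cdot\Lambda+\Lambda\nabla\log\xi)$. Moreover $\E=\Hone$,
\[
\nm{f}_\E^2=\beta\nm{f}^2+\tfrac12\nm{\Lambda^{1/2}\nabla f}^2,\qquad\text{and}\qquad \kappa_0^2\le1+\frac{\sup|\Lambda^{-1/2}y|^2}{2\beta}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:elliptic}. The next two examples allow unbounded coefficients.

\begin{example}[Linear systems]\label{ex:ou}
Let $b(x)=Fx$ with $F$ stable, and let $\Lambda\succ0$ be constant. Let $\Sigma$ be the stationary covariance and $J=F\Sigma+\Lambda/2$. Then (Core) holds and $\kappa_0^2\le1+4\nm{\Lambda^{-1/2}J\Lambda^{-1/2}}_{\rm op}^2$ for every $\beta$.
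\end{example}

\begin{example}[Reversible processes]
If $\A=\A^*$, then (Core) holds with $\C=\dom\A$, and $\kappa_0=1$. This covers Langevin diffusions and reversible jump processes.
\end{example}

\section{Approximation guarantees for arbitrary stepsizes}\label{sec:all}

We first work in the norm~\eqref{eq:hnorm}, and then pass to the energy norm.

\subsection{General worst-case guarantees}

For $u\in\Ltwo$ let $\nm{u}_*=\sup\{\ip{Lv}{u}:v\in\dom L,\ \nm{v}_\E\le1\}\in[0,\infty]$.

\begin{theorem}\label{thm:general}
Assume \textup{(Core)}.
\begin{enumerate}
\item[(a)] For every $\eta>0$ and every $\K\subset\Ltwo$,
\[
\nm{\fb-\fs}_h\le\inf_{f\in\K}\min\big\{\kappa_h\nm{f-\fs}_h,\ \nm{f-\fs}_*\big\}+\eps_n .
\]
\item[(b)] For every $h>0$, we have $\kappa_h\le\min\{\kappa_0,\sqrt{2/(h\beta_h)}\}$.
\item[(c)] Fix $h\ge0$, a norm $\N$ on $\C$ and a number $\alpha<\infty$. Suppose that $\N(u-R_hu)\le\alpha\inf_{f\in\K}\N(u-f)$ for all $u\in\C$ and all one-dimensional $\K\subset\C$. Then $\alpha\ge\kappa_h$, and $\N$ is equivalent to $\nm{\cdot}_h$ on $\C$.
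\end{enumerate}
\end{theorem}

We prove this in Section~\ref{sec:pf1}. The proof also shows that $\N=\nm{\cdot}_h$ achieves $\alpha=\kappa_h$ for all subspaces. So $\kappa_h$ is the smallest worst-case approximation factor of $R_h$ in any norm, even a norm chosen to depend on $h$. We call it \emph{the approximation factor}.

Part (a) gives a bound with no horizon dependence even for degenerate $\Lambda$. For $u\in\C$ we have $\ip{Lv}{u}=\ip{v}{u}_\E+\ip{v}{Yu}$, so $\nm{u}_*\le\nm{u}_\E+\beta^{-1/2}\nm{Yu}$. Suppose the right side is at most $C\nm{u}_{\Hone}$ and $\C$ is dense in $\Hone$, as for every diffusion in Section~\ref{sec:hypo}. Then, for $h\le1$,
\begin{equation}\label{eq:L2H1}
\nm{\fb-\fs}\lesssim\inf_{f\in\K}\nm{f-\fs}_{\Hone}+\eps_n .
\end{equation}
The harder task is to have the same norm on both sides.

\subsection{Improved guarantees under a sector condition}

For $\K\subset\E$ define
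\[
\Delta=\inf_{f\in\K}\nm{f-\fs}_\E,\qquad M=\sup_{f\in\K\setminus\{0\}}\frac{\nm{Gf}}{\nm{f}_\E},\qquad \Gamma=\min\big\{\nm{\Pi}_{\E\to\E},\ 1+M\sqrt h\big\},
\]
with $M=\infty$ if $\K\not\subset\dom G$.

\begin{theorem}\label{thm:sector}
Assume \textup{(Core)} and $\kappa:=\kappa_0<\infty$. For every $\eta>0$ and every $\K\subset\E$:
\begin{enumerate}
\item[(a)] $\nm{\Bel\fb-\fs}_\E\le2\kappa^2\Delta+3\kappa\eps_n$;
\item[(b)] $\nm{\fb-\fs}_\E\le\Gamma\,(4\kappa^2\Delta+3\kappa\eps_n)$;
\item[(c)] $(4\kappa)^{-1}\nm{\Pi}_{\E\to\E}\le\sup_{0<t\le1/\beta}\nm{R_t}_{\E\to\E}\le3\kappa^2\nm{\Pi}_{\E\to\E}$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:pf2} contains the proof. By part (c), a family of subspaces has a bounded factor at all stepsizes if and only if its $\mathbb{L}^2$-projections are uniformly stable in $\E$. The elliptic case, checked in Appendix~\ref{app:elliptic}, reads as follows.

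\begin{corollary}\label{cor:elliptic}
In the setting of Proposition~\ref{prop:elliptic}, the bound
\begin{equation}\label{eq:new}
\nm{\fb-\fs}_{\Hone}\le C\Big(\inf_{f\in\K}\nm{f-\fs}_{\Hone}+\eta^n\nm{\A^nr}\Big)
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(i)] condition~\eqref{eq:reg} holds;
\item[(ii)] $\nm{\nabla^2f}\lesssim m^\omega\nm{\nabla f}$ on $\K$ for some $\omega\ge0$, and $n\eta\lesssim m^{-2\omega}$;
\item[(iii)] the state space is $\T^d$, $\K$ is spanned by the first $m$ Fourier functions, and $m$ and $\eta$ are arbitrary.
\end{enumerate}
With $\Bel\fb$ in place of $\fb$, it holds for all $\K\subset\Hone$ and all $\eta$. The constant depends only on $d$, $\beta$, the ellipticity bounds, the suprema of $|b|$, $|\nabla\Lambda|$, $|\nabla\log\xi|$, and the constants implicit in \textup{(i)} and \textup{(ii)}.
\end{corollary}

Since $\nm{\A^nr}\le\bar C_n$, case (i) recovers~\eqref{eq:MZ}, with two fewer derivatives of $b,\Lambda,r$ and without the term $\bar C_{n+1}$. Case (ii) uses the inverse inequality of~\cite{Mou25} and halves the exponent of the stepsize restriction in the population bound. Case (iii) removes the restriction $\eta\lesssim m^{-4/d}$ altogether. For general subspaces the factor $\Gamma$ cannot be dropped.

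\begin{example}[Sharpness of $\Gamma$]\label{ex:sharp}
Take Brownian motion on $\T$, with $\beta=1$ and $\fs=\cos x$. Let $\K$ be spanned by $\cos x+\sqrt h\cos Nx$, where $h$ is small and $N\ge2h^{-1/2}$ is an integer. Then $\Delta\lesssim1$, while $\nm{\fb-\fs}_\E\asymp\Gamma\asymp N\sqrt h$.
\end{example}

\section{Beyond ellipticity: guarantees under H\"ormander's condition}\label{sec:hypo}

In this section the state space is $\T^d$, the stationary density $\xi$ is smooth and positive, and
\[
\A=\frac12\sum_{i=1}^qV_i^2+V_0
\]
for smooth vector fields $V_0,\dots,V_q$. The semigroup preserves $\C=C^\infty(\T^d)$, so this space is a core. Integration by parts gives (Core), with
\begin{equation}\label{eq:GY}
G=\beta+\frac12\sum_{i=1}^qV_i^*V_i,\qquad Y=V_0-\frac12\sum_{i=1}^q\frac{\nabla\cdot(\xi V_i)}{\xi}\,V_i .
\end{equation}
Thus $\nm{f}_\E^2=\beta\nm{f}^2+\frac12\sum_{i=1}^q\nm{V_if}^2$ defines the \emph{horizontal} Sobolev norm. A \emph{bracket} will mean an iterated Lie bracket of $V_1,\dots,V_q$, where these fields themselves have length one. Let $\D^s(x)$ be the span at $x$ of the brackets of length at most $s$.

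\assume{H\"or}{There is an integer $k$ such that $\D^k(x)=\R^d$ for every $x\in\T^d$.}

Define the order of the drift relative to the noise, and an exponent, by
\[
w_*=\inf\Big\{w\ge2:\ \sup_{f\in\C\setminus\{0\}}\frac{\nm{V_0f}}{\nm{G^{w/2}f}}<\infty\Big\},\qquad \gamma(w)=\frac{w-2}{2w-2}.
\]

\begin{theorem}\label{thm:hypo}
The following hold, with constants that depend on the diffusion, $\beta$ and $w$.
\begin{enumerate}
\item[(a)] Under \textup{(H\"or)}, $w_*$ is finite and
\[
\limsup_{h\to0}\frac{\log\kappa_h}{\log(1/h)}=\gamma(w_*).
\]
\item[(b)] Under \textup{(H\"or)}, suppose that for an integer $w\ge2$ the field $V_0$ is a combination of brackets of length at most $w$, with bounded functions as coefficients. Then $\kappa_h\le Ch^{-\gamma(w)}$ for $0<h\le1$. If $w=2$, then $\kappa_0<\infty$.
\item[(c)] With or without \textup{(H\"or)}, suppose that $V_0(x_0)\notin\D^{w-1}(x_0)$ for some point $x_0$ and some integer $w\ge3$. Then $\kappa_h\ge ch^{-\gamma(w)}$ for $0<h\le1$.
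\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:pf3}. Say that the drift has \emph{depth $w$} if the hypothesis of (b) holds and, when $w\ge3$, so does that of (c). Since $h=(n-1)\eta$, for fixed $n$ we then have
\[
\kappa_h\asymp\eta^{-(w-2)/(2w-2)} .
\]
For instance, assume (H\"or) and let $w\ge2$ be the least integer such that $V_0(x)\in\D^w(x)$ for all $x$. If $\dim\D^w(x)$ is constant, a partition of unity shows that the drift has depth $w$.

\begin{example}[Every depth occurs]
On $\T^2$ with coordinates $(\theta,x)$, take $V_1=\partial_\theta$, $V_2=\sin^{w-1}(\theta)\,\partial_x$ and $V_0=\partial_x$. The uniform law is stationary. Up to sign, the nonzero brackets are $V_1$ and the fields $(\partial_\theta^j\sin^{w-1}\theta)\,\partial_x$, of length $j+1$. Hence $\D^w=\R^2$ everywhere, while $\D^{w-1}=\R\partial_\theta$ at $\theta=0$. The drift has depth $w$.
\end{example}

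We now turn to the conjecture. Call a norm $\N$ on $\C$ \emph{admissible} if there is a $c_1<\infty$ such that
\[
\limsup_{\eta\to0}\N(\fb-\fs)\le c_1\inf_{f\in\K}\N(f-\fs)
\]
for every smooth reward and every one-dimensional $\K\subset\C$. A bound of the form~\eqref{eq:MZ} in the norm $\N$ implies admissibility, whatever its stepsize restriction and its discretization constants.

\begin{corollary}\label{cor:conj}
\begin{enumerate}
\item[(a)] If \textup{(H\"or)} holds and the drift has depth two, then Theorem~\ref{thm:sector} holds in the horizontal Sobolev norm. This covers every drift when $\D^2(x)=\R^d$ for all $x$.
\item[(b)] If $V_0(x_0)\notin\D^2(x_0)$ at some point, then no norm is admissible.
\item[(c)] If $\Lambda=\sum_{i=1}^qV_iV_i^\top$ is singular at some point, then the $\Hone$-norm is not admissible.
\end{enumerate}
\end{corollary}

This is proved in Section~\ref{sec:pfcor}. The last example shows that the failure persists when the constants $(c_0,\omega)$ in~\eqref{eq:reg} are held fixed.

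\begin{example}[A kinetic model]\label{ex:kinetic}
Let $\A=\frac12\partial_\theta^2+\cos\theta\,\partial_x$ on $\T^2$. It satisfies the form of H\"ormander's condition that allows brackets with the drift. The span $\K$ of $\cos mx,\cos\theta,\dots,\cos(m-1)\theta$ satisfies the inverse inequalities with $c_0=\omega=1$. For $\fs=\cos\theta\sin mx$, we have $\fb\to-\frac{m}{2\beta}\cos mx$ as $\eta\to0$. So~\eqref{eq:MZ} would need $c_1\gtrsim m$. Here $\kappa_h\asymp h^{-1/2}$, the largest order allowed by Theorem~\ref{thm:general}(b).
\end{example}

\section{Proofs}\label{sec:proofs}

For $h\ge0$ let $\check a_h(f,g)=\frac12\{a_h(f,g)-a_h(g,f)\}$, and define $\tau_h$ by~\eqref{eq:kappa} with $\check a_h$ in place of $a_h$. On $\C$ we have $\check a_0(f,g)=-\ip{Yf}{g}$. If $\kappa_h$ or $\tau_h$ is finite, then on the completion of $(\C,\nm{\cdot}_h)$ the form $a_h$ is represented by $I+Z$, with $Z$ skew-adjoint of norm $\tau_h$. Since $\nm{(I+Z)f}_h^2=\nm{f}_h^2+\nm{Zf}_h^2$,
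\begin{equation}\label{eq:tau}
\kappa_h^2=1+\tau_h^2 .
\end{equation}
If $\kappa_0<\infty$, then $a_0$ extends to a form on $\E$ with the same bounds, equal to $\ip{Lf}{g}$ for $f\in\dom L$. In particular $\nm{u}_*\le\kappa_0\nm{u}_\E$.

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:pf1}

We use two lemmas, proved at the end of this subsection. The first is an abstract form of the coercivity estimate in~\cite[Section 6.4]{MZ24}.

\begin{lemma}\label{lem:energy}
For $f\in\Ltwo$ and $h>0$,
\[
\int_0^h\nm{S_sf}_\E^2\,ds+\tfrac12\nm{f-S_hf}^2\le h\nm{f}_h^2 .
\]
The same holds with $S^*$ in place of $S$.
\end{lemma}

\begin{lemma}\label{lem:quad}
The residual $\rho=\Bel\fs-\fs$ satisfies $\nm{\rho}\le h\sqrt{\beta_h}\,\eps_n$ and $\nm{\rho}_\E\le\eps_n$.
\end{lemma}

\paragraph{Part (a).} For $g\in\dom L$ put $v=h^{-1}\int_0^hS_sg\,ds$. Then $Lv=h^{-1}(g-S_hg)$, and $\nm{v}_\E\le\nm{g}_h$ by Lemma~\ref{lem:energy}. Hence $|a_h(g,u)|\le\nm{g}_h\nm{u}_*$, and by continuity this holds for all $g\in\Ltwo$. For any $u$ and any $f\in\K$, Galerkin orthogonality gives $\nm{u-R_hu}_h^2=a_h(u-R_hu,u-f)$. Therefore
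\begin{equation}\label{eq:cea}
\nm{u-R_hu}_h\le\inf_{f\in\K}\min\{\kappa_h\nm{u-f}_h,\ \nm{u-f}_*\}.
\end{equation}
The function $\psi=f^\circ-\fs$ solves $\psi-S_h\psi=\rho$. So both $g=\psi$ and $g=R_h\psi$ satisfy $\nm{g}_h^2=h^{-1}\ip{\rho}{g}$. By Lemma~\ref{lem:quad} and~\eqref{eq:hnorm}, this is at most $\eps_n\nm{g}_h$. Thus
\begin{equation}\label{eq:psi}
\nm{\psi}_h\le\eps_n,\qquad\nm{R_h\psi}_h\le\eps_n .
\end{equation}
Since $\fb-\fs=(R_h\fs-\fs)+R_h\psi$, part (a) follows.

\paragraph{Part (b).} Lemma~\ref{lem:energy} and~\eqref{eq:hnorm} give $a_h(f,g)\le\sqrt{2/h}\,\nm{f}_h\,\beta_h^{-1/2}\nm{g}_h$. Now let $\kappa_0<\infty$ and $f,g\in\C$. Integrating the derivative of $s\mapsto\ip{S_sf}{S_{h-s}g}$ gives
\[
\check a_h(f,g)=\frac1h\int_0^h\check a_0(S_sf,S_{h-s}g)\,ds .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:energy}, this is at most $\tau_0\nm{f}_h\nm{g}_h$. Hence $\tau_h\le\tau_0$, and~\eqref{eq:tau} gives $\kappa_h\le\kappa_0$.

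\paragraph{Part (c).} We have $\alpha\ge1$, because $I-R_h$ is a nonzero projection. We claim that
\begin{equation}\label{eq:line}
|a_h(v,u)|\,\N(v)\le\alpha\,\N(u)\qquad\text{for }u,v\in\C\text{ with }\nm{u}_h=\nm{v}_h=1 .
\end{equation}
Put $t=a_h(v,u)$ and $g=u-tv$. If $g=0$, the claim follows from $\alpha\ge1$. Otherwise take $\K=\R g$. Since $a_h(u-g,g)=t\,a_h(v,u-tv)=0$, we get $u-R_hu=tv$, and~\eqref{eq:line} follows from the hypothesis.

Let $f,g\in\C$ be orthonormal for $\nm{\cdot}_h$, and put $\tau=\check a_h(f,g)$. On their span, the matrix of $a_h$ is $\sqrt{1+\tau^2}$ times a rotation. Let $v$ maximize $\N$ on the unit circle of this plane, and choose $u$ on the circle with $a_h(v,u)=\sqrt{1+\tau^2}$. Then~\eqref{eq:line} gives $\alpha\ge\sqrt{1+\tau^2}$. The supremum of $|\tau|$ over orthonormal pairs is $\tau_h$, so $\alpha\ge\kappa_h$.

Finally, take unit vectors $u,v$ and a plane containing them. On this plane the functionals $a_h(v,\cdot)$ and $a_h(\cdot,u)$ have norm at least one. So at some unit vector $p$ both have absolute value at least $1/\sqrt2$. Applying~\eqref{eq:line} twice gives $\N(v)\le\sqrt2\alpha\N(p)\le2\alpha^2\N(u)$. This is the equivalence of norms. \qed

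\subsubsection{Proof of Lemma~\ref{lem:energy}}

For $f\in\dom L$ we have $\frac{d}{ds}\nm{S_sf}^2=-2\nm{S_sf}_\E^2$. The integral therefore equals $\frac12(\nm{f}^2-\nm{S_hf}^2)$, and the lemma holds with equality. Density, lower semicontinuity and Fatou's lemma give the general case.

For $S^*$ the same argument applies once we know that $\nm{v}_\E^2\le\ip{L^*v}{v}$ on $\dom L^*$. Put $v_t=(I+tL)^{-1}v$. Then
\[
\nm{v_t}_\E^2=\ip{Lv_t}{v-tLv_t}\le\ip{v_t}{L^*v},
\]
and $v_t\to v$ as $t\to0$. Lower semicontinuity finishes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:quad}}

Let $\varphi(s)=\Pt_sr$, so that $\nm{\varphi^{(n)}(s)}\le\nm{\A^nr}$. Let $s_i=i\eta$ and $\pi(s)=\prod_{i=0}^{n-1}(s-s_i)$. On $[0,h]$ we have $|\pi|\le(n-1)!\,\eta^n/4$. Since $\fs=\int_0^he^{-\beta s}\varphi(s)\,ds+S_h\fs$, Newton's remainder formula gives
\[
\rho=-\int_0^he^{-\beta s}\,\pi(s)\,\varphi[s_0,\dots,s_{n-1},s]\,ds .
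\]
A divided difference of order $j$ is bounded in norm by $1/j!$ times the supremum of the $j$th derivative. Hence
\[
\nm{\rho}\le\frac{h\beta_h}{\beta}\cdot\frac{\eta^n\nm{\A^nr}}{4n},
\]
which implies the first claim.

The function $\A\rho$ is given by the same integral with $\varphi'=\A\varphi$ in place of $\varphi$. We use the recursion
\[
\varphi'[s_0,\dots,s_{n-1},s]=h^{-1}\big(\varphi'[s_1,\dots,s_{n-1},s]-\varphi'[s_0,\dots,s_{n-2},s]\big).
\]
The right side has norm at most $2\nm{\A^nr}/(h\,(n-1)!)$. So $\nm{\A\rho}\le\frac12\eta^n\nm{\A^nr}$. Since $h\beta_h\le1$, both $\beta\nm{\rho}$ and $\nm{L\rho}$ are at most $\eta^n\nm{\A^nr}$. Thus $\nm{\rho}_\E^2\le\nm{L\rho}\nm{\rho}\le\eps_n^2$. \qed

\subsection{Proof of Theorem~\ref{thm:sector}}\label{sec:pf2}

The main step is that one transition converts the discrete norm into the energy norm.

\begin{lemma}\label{lem:smooth}
For $f\in\Ltwo$ and $h>0$, we have $\nm{S_hf}_\E\le2\kappa\nm{f}_h$.
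\end{lemma}

We prove it after the theorem. Put $z=\fb-\fs$. Theorem~\ref{thm:general}(a) gives $\nm{z}_h\le\kappa\Delta+\eps_n$.

\paragraph{Part (a).} We have $\Bel\fb-\fs=S_hz+\rho$. By Lemmas~\ref{lem:quad} and~\ref{lem:smooth}, its energy norm is at most $2\kappa(\kappa\Delta+\eps_n)+\eps_n$.

\paragraph{Part (b).} Let $f$ be the $\E$-orthogonal projection of $\fs$ onto $\K$. Since $\fb=\Pi\Bel\fb$,
\[
z=\Pi(\Bel\fb-\fs)+(\Pi-I)(\fs-f).
\]
Together with (a), this gives $\nm{z}_\E\le\nm{\Pi}_{\E\to\E}(4\kappa^2\Delta+3\kappa\eps_n)$. If $M<\infty$, put $g=\fb-f\in\K$. By Lemmas~\ref{lem:energy} and~\ref{lem:smooth},
\[
\nm{g}_\E^2=\ip{g}{z}_\E=\ip{Gg}{z-S_hz}+\ip{g}{S_hz}_\E\le\big(M\sqrt{2h}+2\kappa\big)\nm{g}_\E\nm{z}_h .
\]
Hence $\nm{z}_\E\le\Delta+\nm{g}_\E\le(1+M\sqrt h)(3\kappa^2\Delta+2\kappa\eps_n)$.

\paragraph{Part (c).} Let $u\in\E$. The definition of $R_t$ says that $R_tu=\Pi\{u+S_t(R_tu-u)\}$. By~\eqref{eq:cea}, $\nm{R_tu-u}_t\le\kappa\nm{u}_\E$. Lemma~\ref{lem:smooth} now gives the upper bound.

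For the lower bound take $t=1/\beta$. Put $\phi=(I-S_t)^{-1}(u-\Pi u)$ and $v=\Pi u+\phi=u+S_t\phi$. Then $a_t(\phi,g)=0$ for $g\in\K$, so $R_tv=\Pi u$. Moreover,
\[
\nm{\phi}_t^2=\beta\ip{u-\Pi u}{\phi}\le\frac{\beta\nm{u}^2}{1-e^{-1}}\le2\nm{u}_\E^2 .
\]
By Lemma~\ref{lem:smooth}, $\nm{v}_\E\le4\kappa\nm{u}_\E$. Hence $\nm{\Pi u}_\E\le4\kappa\nm{R_t}_{\E\to\E}\nm{u}_\E$. \qed

\subsubsection{Proof of Lemma~\ref{lem:smooth}}

By density and lower semicontinuity, we may take $f\in\dom L^2$. Let $u(s)=S_sf$ and $H=\int_0^hs^2\nm{u'}_\E^2\,ds$. Integrate the identity $\frac{d}{ds}(s^2\nm{u'}^2)=2s\nm{u'}^2-2s^2\nm{u'}_\E^2$ and apply Lemma~\ref{lem:energy}:
\[
H\le\int_0^hs\nm{u'}^2\,ds=-\int_0^hs\,a_0(u,u')\,ds\le\kappa\sqrt h\,\nm{f}_h\sqrt H .
\]
So $H\le\kappa^2h\nm{f}_h^2$. Since $h\,u(h)=\int_0^h(u+su')\,ds$, Cauchy--Schwarz and Lemma~\ref{lem:energy} give $\nm{u(h)}_\E\le(1+\kappa)\nm{f}_h$. \qed

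\subsection{Proof of Theorem~\ref{thm:hypo}}\label{sec:pf3}

Let $\nm{f}_{(j)}$ be the sum of $\nm{V_{i_1}\cdots V_{i_l}f}$ over $0\le l\le j$ and $1\le i_1,\dots,i_l\le q$. We use the following classical results. They are local, and pass to the torus by a finite cover.

\begin{proposition}[{\cite{Hor67}; \cite[Theorem 16]{RS76}; see also \cite{BB23}}]\label{prop:RS}
Under \textup{(H\"or)}, the operator $G-\lambda$ is hypo-elliptic for every $\lambda\in\R$, and $\nm{\cdot}_{(1)}$ dominates a Sobolev norm of positive order. For every integer $j\ge0$ and every $f\in\C$,
\[
\nm{f}_{(j+2)}\le C_j\Big(\Big\|\sum_{i=1}^qV_i^2f\Big\|_{(j)}+\nm{f}\Big).
\]
\end{proposition}

So under (H\"or), $G$ has compact resolvent and smooth eigenfunctions. The spectral projection $Q_\lambda=\mathbf{1}\{G\le\lambda^2\}$ then has finite rank and range in $\C$. By~\eqref{eq:GY} and the proposition, $\nm{f}_{(j+2)}\le C(\nm{Gf}_{(j)}+\nm{f}_{(j+1)})$. Induction from the cases $j=0,1$ gives
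\begin{equation}\label{eq:words}
\nm{f}_{(j)}\le C_j\nm{G^{j/2}f}\qquad(f\in\C,\ j\ge0).
\end{equation}
By~\eqref{eq:GY}, we may also replace $V_0$ by $Y$ in the definition of $w_*$ and in the hypotheses of (b) and (c). The proof rests on three lemmas, which are proved afterwards.

\begin{lemma}\label{lem:upper}
Assume \textup{(H\"or)}, and that $\nm{Yf}\le C\nm{G^{w/2}f}$ on $\C$ for some real $w\ge2$. Then $\kappa_h\lesssim h^{-\gamma(w)}$ for $0<h\le1$. If $w=2$, then $\kappa_0<\infty$.
\end{lemma}

\begin{lemma}\label{lem:test}
Let $u,v\in\C$ be nonzero, with $\nm{u}_\E,\nm{v}_\E\le\ell$. Suppose that $Lu,L^*u,Lv,L^*v$ have norm at most $p$. Then for every $h>0$,
\[
\kappa_h\ge\frac{|\ip{Yu}{v}|}{\ell^2+hp^2}-1 .
\]
\end{lemma}

\begin{lemma}\label{lem:bump}
Under the hypothesis of \textup{(c)}, for every small $\delta>0$ there are $u,v$ as in Lemma~\ref{lem:test} with $\ell=C\delta^{-1}$, $p=C\delta^{-w}$ and $\ip{Yu}{v}\ge c\delta^{-w}$.
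\end{lemma}

\paragraph{Part (b).} The hypothesis gives $\nm{Yf}\le C\nm{f}_{(w)}$. Apply~\eqref{eq:words} and Lemma~\ref{lem:upper}.

\paragraph{Part (c).} Apply Lemmas~\ref{lem:test} and~\ref{lem:bump} with $\delta=h^{1/(2w-2)}$. Then $\ell^2+hp^2\lesssim\delta^{-2}$, so for small $h$,
\[
\kappa_h\ge c\delta^{2-w}-1=ch^{-\gamma(w)}-1 .
\]
Since $\kappa_h\ge1$, the claim follows for all $h\le1$ with a smaller constant.

\paragraph{Part (a).} By (H\"or) and a partition of unity, $Y$ is a combination of brackets of length at most $k$ with smooth coefficients. So $w_*\le\max\{k,2\}$ by~\eqref{eq:words}. Lemma~\ref{lem:upper} applies to every $w>w_*$, and this gives the upper bound.

The lower bound is trivial if $w_*=2$. Otherwise fix $0<\epsilon<(w_*-2)/4$. We claim that $\nm{YQ_\lambda}\ge\lambda^{w_*-2\epsilon}$ for arbitrarily large $\lambda$. Note that $YQ_\lambda f\to Yf$ for $f\in\C$, because $w_*<\infty$. If the claim failed, we would therefore have
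\[
\nm{Yf}\le C\nm{f}+C\sum_{j\ge1}2^{j(w_*-2\epsilon)}\nm{(Q_{2^j}-Q_{2^{j-1}})f}\le C\nm{G^{(w_*-\epsilon)/2}f},
\]
contrary to the definition of $w_*$.

For such a $\lambda\ge1$, choose a unit vector $u=Q_\lambda u$ with $\sigma:=\nm{Yu}\ge\lambda^{w_*-2\epsilon}$. Put $g=Yu/\sigma$, $\mu=\lambda^{1+\epsilon}$ and $v=Q_\mu g$. Fix an integer $j>k/(2\epsilon)$. Leibniz's rule and~\eqref{eq:words} give $\nm{G^jg}\le C\nm{u}_{(2j+k)}\le C\lambda^{2j+k}$. Hence
\[
\nm{g-v}\le\mu^{-2j}\nm{G^jg}\le C\lambda^{k-2j\epsilon}\to0 .
\]
So $\ip{Yu}{v}=\sigma\nm{v}^2\ge\sigma/2$ for large $\lambda$. Both $u$ and $v$ lie in the range of $Q_\mu$ and have norm at most one. Lemma~\ref{lem:test} therefore applies with $\ell=\mu$ and $p=C\mu^{w_*+\epsilon}$. Taking $h=\mu^{2-2w_*-2\epsilon}$ gives $\kappa_h\ge c\lambda^{w_*-2-4\epsilon}-1$. Thus
\[
\limsup_{h\to0}\frac{\log\kappa_h}{\log(1/h)}\ge\frac{w_*-2-4\epsilon}{(1+\epsilon)(2w_*-2+2\epsilon)} .
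\]
Letting $\epsilon\to0$ completes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:upper}}

First let $w=2$. On the range of $Q_\lambda$, put $Z=Q_\lambda YQ_\lambda$. The matrix $G^{-1/2}ZG^{-1/2}$ is skew-symmetric, so its norm is its spectral radius. It is similar to $ZG^{-1}$, whose norm is at most $C$. Hence $|\ip{YQ_\lambda f}{Q_\lambda g}|\le C\nm{f}_\E\nm{g}_\E$ for $f,g\in\C$. Letting $\lambda\to\infty$ gives $\tau_0\le C$, and Theorem~\ref{thm:general}(b) bounds $\kappa_h$.

Now let $w>2$. On $\C$, both $\nm{Lf}$ and $\nm{L^*f}$ are at most $C\nm{G^{w/2}f}$. For $g\in\E$ and $s>0$, take $\lambda=s^{-1/w}$. Then
\begin{equation}\label{eq:holder}
\nm{g-S_sg}\le2\nm{g-Q_\lambda g}+s\nm{LQ_\lambda g}\le(2\lambda^{-1}+Cs\lambda^{w-1})\nm{g}_\E\le Cs^{1/w}\nm{g}_\E .
\end{equation}
Let $\nm{f}_h=1$. By Lemma~\ref{lem:energy}, $\nm{f-S_hf}\le\sqrt{2h}$, and $\nm{S_tf}_\E\le1$ for some $t\in[0,h]$. Apply~\eqref{eq:holder} to $S_tf$ and then apply the contraction $S_{h-t}$. This gives $\nm{(I-S_s)S_hf}\le Cs^{1/w}$. For $s\ge h$ we have $\sqrt h\le s^{1/w}$, since $h\le1$, and so
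\[
\nm{(I-S_s)f}\le Cs^{1/w}+2\sqrt{2h}\le Cs^{1/w}.
\]
Let $t_j=2^jh$. Combining the last bound with the triangle inequality over $2^j$ steps gives
\begin{equation}\label{eq:two}
\nm{(I-S_{t_j})f}\le\min\big\{2^j\sqrt{2h},\ Ct_j^{1/w}\big\}.
\end{equation}
The same argument proves~\eqref{eq:two} for $S^*$.

We now use the identity
\[
\frac{I-S_t}{t}-\frac{I-S_{2t}}{2t}=\frac{(I-S_t)^2}{2t}.
\]
Sum it over $t=t_j$, noting that $(I-S_t)/t\to0$ as $t\to\infty$. For $\nm{f}_h=\nm{g}_h=1$, we obtain
\[
a_h(f,g)=\sum_{j\ge0}\frac{\ip{(I-S_{t_j})f}{(I-S_{t_j}^*)g}}{2t_j}\le\sum_{j\ge0}\min\big\{2^j,\ C(2^jh)^{2/w-1}\big\}.
\]
Write $\gamma=\gamma(w)$. The terms with $2^j\le h^{-\gamma}$ sum to at most $2h^{-\gamma}$. The others are dominated by a convergent geometric series, with sum at most $Ch^{(1-\gamma)(2/w-1)}=Ch^{-\gamma}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:test}}

For $f,g\in\{u,v\}$ we have $\nm{g-S_s^*g}\le sp$, and so
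\[
|a_0(f,g)-a_h(f,g)|=\Big|\frac1h\int_0^h\ip{Lf}{g-S_s^*g}\,ds\Big|\le hp^2 .
\]
Hence $\nm{u}_h^2,\nm{v}_h^2\le\ell^2+hp^2$ and $|\check a_h(u,v)|\ge|\ip{Yu}{v}|-hp^2$. The lemma follows from $\kappa_h\ge\tau_h$. \qed

\subsubsection{Proof of Lemma~\ref{lem:bump}}

We use privileged coordinates~\cite{Her91,Bel96}, with the weights truncated at $w$. We give the construction in full because (H\"or) is not assumed.

\paragraph{Coordinates.} Let $\mathfrak g_s$ be the real span of the brackets of length at most $s$, so that $[\mathfrak g_s,\mathfrak g_t]\subset\mathfrak g_{s+t}$. Choose vector fields $Z_1,\dots,Z_d$ that form a basis at $x_0$, and weights $w_j\in\{1,\dots,w\}$, such that:
\begin{itemize}
\item $Z_j\in\mathfrak g_{w_j}$ whenever $w_j<w$;
\item for each $s<w$, the vectors $Z_j(x_0)$ with $w_j\le s$ span $\D^s(x_0)$;
\item $Z_d=Y$ and $w_d=w$.
\end{itemize}
This is possible since $Y(x_0)\notin\D^{w-1}(x_0)$. The map $z\mapsto e^{z_dZ_d}\circ\cdots\circ e^{z_1Z_1}(x_0)$ defines coordinates near $x_0$. In these coordinates, for smooth $\phi$ and every multi-index $\alpha$,
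\[
\partial_z^\alpha\phi(0)=Z_1^{\alpha_1}\cdots Z_d^{\alpha_d}\phi(x_0).
\]
In particular, $Y=\partial_{z_d}$ at the origin.

Write $[\alpha]=\sum_j\alpha_jw_j$. Say that $\phi$ has \emph{order at least $s$} if $V_{i_1}\cdots V_{i_l}\phi(x_0)=0$ for all $0\le l<s$ and $1\le i_1,\dots,i_l\le q$. We claim that, for $s\le w$,
\begin{equation}\label{eq:order}
\phi\text{ has order at least }s\quad\Longleftrightarrow\quad\partial_z^\alpha\phi(0)=0\text{ whenever }[\alpha]<s .
\end{equation}
If $[\alpha]<s$, then $Z_1^{\alpha_1}\cdots Z_d^{\alpha_d}$ has no factor of weight $w$. It therefore expands into products of fewer than $s$ fields $V_i$, which proves the forward implication.

For the converse, we show by induction on $l$ that $U_1\cdots U_l\phi(x_0)=0$ whenever $U_i\in\mathfrak g_{s_i}$ and $\sum_is_i<s$. The case $l=0$ is the hypothesis for $\alpha=0$. Swapping two adjacent factors changes the product by one of the same kind with $l-1$ factors. By induction, the value thus does not depend on the order of the factors. It is zero if some factor vanishes at $x_0$, since that factor can be moved to the left. So we may replace each $U_i$ by the linear combination of $\{Z_j:w_j\le s_i\}$ that agrees with it at $x_0$. Expanding and reordering leaves only terms $\partial_z^\alpha\phi(0)$ with $[\alpha]<s$. These vanish, which proves~\eqref{eq:order}.

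By~\eqref{eq:order}, $z_j$ has order at least $w_j$, so $V_iz_j$ has order at least $w_j-1$. By~\eqref{eq:order} again and Taylor's formula, $V_iz_j$ is a finite sum of smooth multiples of monomials $z^\alpha$ with $[\alpha]\ge w_j-1$.

\paragraph{Scaling.} Put $z_j=\delta^{w_j}\zeta_j$ and $\nu=\sum_jw_j$. Then
\[
\delta V_i=\sum_j\delta^{1-w_j}(V_iz_j)\,\partial_{\zeta_j},\qquad \delta^wY=\sum_j\delta^{w-w_j}(Yz_j)\,\partial_{\zeta_j}.
\]
As $\delta\to0$, the following hold uniformly on $\{|\zeta|\le1\}$. The coefficients of $\delta V_i$ stay bounded in $C^1$, by the previous paragraph. The field $\delta^wY$ converges to $\partial_{\zeta_d}$. The measure $\xi$ equals $\delta^\nu(c'+o(1))\,d\zeta$ for some $c'>0$.

Fix a nonzero smooth $\chi$ with compact support in the open unit ball. Set $u=\delta^{-\nu/2}\chi(\zeta)$ and $v=\delta^{-\nu/2}\partial_d\chi(\zeta)$, extended by zero. For $f\in\{u,v\}$,
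\[
\nm{f}\le C,\qquad\nm{V_if}\le C\delta^{-1},\qquad\nm{V_i^2f}\le C\delta^{-2},\qquad\nm{Yf}\le C\delta^{-w}.
\]
By~\eqref{eq:GY}, these give the stated $\ell$ and $p$. Finally, $\delta^w\ip{Yu}{v}\to c'\int(\partial_d\chi)^2\,d\zeta>0$. \qed

\subsection{Proof of Corollary~\ref{cor:conj}}\label{sec:pfcor}

Part (a) follows from Theorem~\ref{thm:hypo}(b). For the other parts, let $\N$ be admissible. Given $u\in\C$ and $\K=\R g\subset\C$, take $r=Lu$, so that $\fs=u$. By Lemma~\ref{lem:quad},
\[
\fb=\frac{a_h(u,g)+h^{-1}\ip{\rho}{g}}{a_h(g,g)}\,g\ \longrightarrow\ R_0u\qquad\text{as }\eta\to0 .
\]
This convergence takes place in a line, so it holds in $\N$. Hence Theorem~\ref{thm:general}(c) applies with $h=0$ and $\alpha=c_1$. It shows that $\kappa_0\le c_1$ and that $\N$ is equivalent to $\nm{\cdot}_\E$.

In case (b), Theorem~\ref{thm:general}(b) and Theorem~\ref{thm:hypo}(c) give $\kappa_0\ge\kappa_h\ge ch^{-1/4}$ for all $h\le1$. This is a contradiction.

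In case (c), admissibility would give $\nm{\nabla f}\le C\nm{f}_\E$ on $\C$. Take $f=\chi(x)\cos(t\,e\cdot x)$, with $e$ a unit vector and $\chi$ smooth and supported in a chart. Letting $t\to\infty$ gives $\int\chi^2\,d\xi\le C\int\chi^2\,e^\top\Lambda e\,d\xi$. As $\chi$ and $e$ are arbitrary, $\Lambda$ is nonsingular everywhere, again a contradiction. \qed

\section{Discussion and future work}\label{sec:discussion}

A bounded approximation factor comes from the sector condition. Ellipticity with a bounded drift is one way to ensure that condition. For degenerate diffusions, the deciding quantity is the number of brackets needed to produce the drift. Three questions remain open.
\begin{itemize}
\item Our lower bounds concern the projected fixed point, in the worst case over subspaces. Particular subspaces or other estimators may do better, and the mixed-norm bound~\eqref{eq:L2H1} always holds in the setting of Section~\ref{sec:hypo}. Is $\gamma(w)$ also an information-theoretic barrier, in the sense of~\cite{MPW23}?
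\item Theorem~\ref{thm:hypo} is for smooth coefficients on the torus. When the spaces $\D^s(x)$ change dimension, parts (b) and (c) need not match, and part (a) gives only the upper limit of the exponent. A geometric formula for $w_*$, and a version on $\R^d$, would complete the picture.
\item All results here are at the population level. We do not know whether the stepsize restriction can also be removed from the single-trajectory guarantees of~\cite{Mou25}.
\end{itemize}

\appendix

\section{Proofs of Proposition~\ref{prop:elliptic} and Corollary~\ref{cor:elliptic}}\label{app:elliptic}

\paragraph{Proposition~\ref{prop:elliptic}.} The coefficients $b$ and $\Lambda^{1/2}$ of~\eqref{eq:sde} are in $C_b^2$. Differentiation in the initial condition then shows that $\Pt_t$ preserves $C_b^2$~\cite[Chapter 5]{Fri75}. By It\^o's formula, $C_b^2\subset\dom\A$. A dense invariant subspace of the domain is a core~\cite[Proposition II.1.7]{EN00}. After cutting off and mollifying, we see that $C_c^\infty$ is a core too, and that it is dense in $\Hone$.

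On $C_c^\infty$ we have
\[
\A f=\frac1{2\xi}\nabla\cdot(\xi\Lambda\nabla f)+y\cdot\nabla f .
\]
The first term is symmetric. Stationarity gives $\int y\cdot\nabla(fg)\,d\xi=0$, so the second is skew-symmetric. Both map $C_c^\infty$ into $\Ltwo$. This proves (Core) and identifies $Y$ and $\E$. With $B=\sup|\Lambda^{-1/2}y|$,
\[
|\ip{Yf}{g}|=\tfrac12|\ip{Yf}{g}-\ip{f}{Yg}|\le\tfrac B2\big(\nm{\Lambda^{1/2}\nabla f}\nm{g}+\nm{f}\nm{\Lambda^{1/2}\nabla g}\big)\le\frac{B}{\sqrt{2\beta}}\nm{f}_\E\nm{g}_\E .
\]
Now apply~\eqref{eq:tau}. \qed

\paragraph{Corollary~\ref{cor:elliptic}.} By Theorem~\ref{thm:sector}, it suffices to bound $\Gamma$. If $f,\nabla f,\nabla^2f\in\Ltwo$, integration by parts against $C_c^\infty$ shows that $f\in\dom G$ and
\[
\nm{Gf}\le C(\nm{f}+\nm{\nabla f}+\nm{\nabla^2f}).
\]
So $M\lesssim1+c_0m^{2\omega}$ in case (i), and $M\lesssim m^\omega$ in case (ii). In both cases $M\sqrt h\lesssim1$.

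In case (iii), the density $\xi$ is bounded above and below. As in~\cite{MZ24}, frequencies are ordered by their $\ell^\infty$-norm. For some $N\ge1$, then, $\K$ contains all frequencies of norm less than $N$ and none of norm greater than $N$. Let $u_N\in\K$ be the Fourier truncation of $u$ to the frequencies of norm less than $N$. Since $\Pi u=u_N+\Pi(u-u_N)$, Parseval's identity gives
\[
\nm{\Pi u}_{\Hone}\le\nm{u_N}_{\Hone}+CN\nm{u-u_N}\le C\nm{u}_{\Hone}.
\]
Hence $\Gamma\le\nm{\Pi}_{\E\to\E}\le C$. \qed

\section{Proofs for the examples}

\paragraph{Example~\ref{ex:ou}.} The polynomials form a dense invariant subspace of $\dom\A$, hence a core. Gaussian integration by parts gives (Core), with $Y=(J\Sigma^{-1}x)\cdot\nabla$. The Lyapunov equation $F\Sigma+\Sigma F^\top+\Lambda=0$ shows that $J$ is skew-symmetric. One more integration by parts gives $\ip{Yf}{g}=\int\nabla f^\top J\nabla g\,d\xi$. So $\tau_0\le2\nm{\Lambda^{-1/2}J\Lambda^{-1/2}}_{\rm op}$.

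\paragraph{Example~\ref{ex:sharp}.} Let $\phi=\cos x+\sqrt h\cos Nx$. We have $S_h\cos jx=e^{-h(1+j^2/2)}\cos jx$. Hence $\nm{\phi}_h^2\asymp1$ and $a_h(\cos x,\phi)\asymp1$. Also $f^\circ$ is a multiple of $\cos x$, and by~\eqref{eq:psi} the multiplier is $1+O(\eta^n)$. So $\fb=t\phi$ with $t\asymp1$, and $\nm{\fb-\fs}_\E\asymp N\sqrt h$. Since $M=\nm{G\phi}/\nm{\phi}_\E\asymp N$, we have $\Gamma\lesssim N\sqrt h$. The reverse inequality follows from Theorem~\ref{thm:sector}(b), because $\Delta\le\nm{\fs}_\E\lesssim1$.

\paragraph{Example~\ref{ex:kinetic}.} Here $\xi$ is uniform and $Y=\cos\theta\,\partial_x$. Put $u=\cos\theta\sin mx$ and $v=\cos mx$. Then $a_0(u,v)=-\ip{Yu}{v}=-m/4$ and $a_0(v,v)=\beta/2$. Both $Lu$ and $Lv$ are orthogonal to all functions of $\theta$ alone. So $R_0u=-\frac m{2\beta}v$, and this is the limit of $\fb$, as in Section~\ref{sec:pfcor}. The limiting $\Hone$-error is of order $m^2$, while $\nm{u}_{\Hone}\asymp m$. Finally, Lemma~\ref{lem:test} applies to $u,v$ with $\ell=C$ and $p=Cm$. Taking $m=\lceil h^{-1/2}\rceil$ gives $\kappa_h\gtrsim h^{-1/2}$.

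\end{document}
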